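# Primal Maximum Principle for Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points of loopy belief propagation (BP) are known to be the stationary points of a linear combination of local log-partition functions, viewed as an unconstrained function of reparameterizations. However, all these points are saddles, even those that minimize the Bethe free energy. We show that this defect can be removed. For every discrete graphical model with positive factors, we give a closed-form local function of reparameterizations whose stationary points are exactly the BP fixed points, whose local maxima are exactly the local minima of the Bethe free energy, and whose global maximum is the Bethe log-partition function. Morse indices and the homotopy types of superlevel sets are preserved too. The function has one weight per factor, and zero weights give the known function. We determine the exact threshold that the weights must exceed. We also prove that no combination of local log-partition functions with coefficients independent of the potentials has these properties.

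## 1 Introduction

Belief propagation (Pearl, 1988) approximates the marginals and the partition function of a graphical model by iterating a system of local equations. Two variational descriptions of its fixed points exist. The first, due to (Yedidia et al., 2005), identifies them with the stationary points of the Bethe free energy on the local polytope. This is a minimization problem, and stable fixed points are among its local minima (Heskes, 2003). But it is posed in constrained beliefs, while BP works with messages.

The second description is the main theorem of (Werner, 2010), who calls it primal. It identifies BP fixed points with the stationary points of an unconstrained function $\tilde F$ of reparameterizations, a linear combination of local log-partition functions. Related functions of messages appear in (Minka, 2001; Mézard & Montanari, 2009), and (Peltre, 2023) extended the principle to Kikuchi approximations. These results assert stationarity only. In fact, Werner proved that every stationary point of $\tilde F$ is a saddle, and named this as the obstacle to using his theorem.

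Extremal statements have been obtained at a price. One can pass to a max-min problem (Heskes, 2003). One can minimize squared residuals of the fixed point equations (Ikeda et al., 2004), but this gives all fixed points the same value. For ferromagnetic Ising models, the optimal fixed point maximizes a function of messages on a subset defined by monotonicity constraints (Koehler, 2019). For binary pairwise models, the edge beliefs can be eliminated in closed form (Welling & Teh, 2001). With more states this elimination is an optimal transport problem, and (Khoo et al., 2025) remark that it is unclear how to obtain an unconstrained formulation.

Our main result strengthens Werner's theorem from a stationarity principle to a *maximum principle*, for factors of any order and any finite domains. We embed $\tilde F$ in a family $\tilde F_\kappa$ of closed-form functions, with one weight $\kappa_a$ per factor and no additional variables. Once each weight exceeds a threshold $\kappa_a^*$, which depends on that factor alone, $\tilde F_\kappa$ has the same landscape as the negative Bethe free energy. In particular, the Bethe log-partition function is the unconstrained maximum of $\tilde F_\kappa$, and the only remaining saddles are those of the Bethe free energy itself.

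The result is sharp in two senses. First, the threshold cannot be lowered for any factor of any model. For an Ising coupling $J$ it equals $(1+e^{2|J|})/2$. Second, every local primal function that obeys a maximum principle on Ising cycles needs second derivatives of this order.

The idea of turning a saddle of a Lagrangian into an extremum by a penalty comes from exact augmented Lagrangians (Di Pillo & Grippo, 1979); see (Hu et al., 2024) for a version for minimax problems. Such results rely on compactness or on uniform curvature, and neither is available in the space of messages. We use a Kullback-Leibler penalty, a choice also made in the ADMM algorithm of (Khoo et al., 2025). Our key observation is that, with its arguments in the right order, this penalty is exact on the whole space and lets the beliefs be eliminated in closed form.

## 2 Exponential families and landscapes

We write $\bigoplus_x f(x)=\log\sum_x e^{f(x)}$ and $\operatorname{osc}f=\max f-\min f$. The relation $f\simeq g$ means that $f-g$ is constant. Entropy is denoted by $H$ and Kullback-Leibler divergence by $\mathrm{KL}$. The numbers of positive and of zero eigenvalues of a symmetric operator are $N_+$ and $N_0$.

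### 2.1 Mean parameters and conjugacy

We need the following standard facts (Wainwright & Jordan, 2008, §3). Let $X$ be finite, let $\theta\colon X\to\mathbb R$, and let $\phi\colon X\to\mathbb R^d$ be such that $\operatorname{conv}\phi(X)$ has non-empty interior. Put
$$F(\lambda)=\bigoplus_x[\theta(x)+\langle\lambda,\phi(x)\rangle],\qquad p(x|\lambda)=e^{\theta(x)+\langle\lambda,\phi(x)\rangle-F(\lambda)}.$$
The mean map $m=\nabla F$ is an analytic diffeomorphism of $\mathbb R^d$ onto the interior of $\operatorname{conv}\phi(X)$. Its Jacobian is the covariance matrix of $\phi$. Among all distributions $p$ under which $\phi$ has mean $q=m(\lambda)$, the function $\langle\theta,p\rangle+H(p)$ is maximized only by $p(\cdot|\lambda)$. The maximum $S(q)$ satisfies
$$S(q)=F(\lambda)-\langle\lambda,q\rangle,\qquad \nabla S(q)=-\lambda. \tag{1}$$

We also use a direct consequence of the definition of $\mathrm{KL}$. For a function $g$, a distribution $q$ and a number $T\ne0$,
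$$\langle g,q\rangle+TH(q)=T\bigoplus_x\frac{g(x)}T-T\,\mathrm{KL}(q\|\hat q),\qquad \hat q\propto e^{g/T}. \tag{2}$$

### 2.2 Partial maximization

Let $f$ and $g$ be smooth functions on open subsets of affine spaces, possibly of different dimensions. We say that they have the *same landscape* if the following hold:

- (L1) There is a value-preserving bijection between their stationary points.
- (L2) At corresponding points, the Hessians have the same $N_+$ and the same $N_0$.
- (L3) Local maxima correspond to local maxima, and strict ones to strict ones.
- (L4) For every $c\in\mathbb R$, the sets $\{f>c\}$ and $\{g>c\}$ are homotopy equivalent. In particular, $\sup f=\sup g$.

This is an equivalence relation, and it is unaffected by smooth changes of coordinates. We establish it by the following elementary device.

**Lemma 1.** *Let $f(y,z)$ be smooth on an open set whose fibers over $y$ are convex. Let $\zeta(y)$ be a point of the fiber over $y$, smooth in $y$, such that $\partial_z^2f(y,\zeta(y))\prec0$ and*
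$$\langle\partial_zf(y,z),\,z-\zeta(y)\rangle<0\qquad\text{whenever } z\ne\zeta(y).$$
*Then $f$ and $g(y)=f(y,\zeta(y))$ have the same landscape, with $y$ corresponding to $(y,\zeta(y))$.*

*Proof.* After shifting $z$ we may assume $\zeta=0$. For $z\neq0$, the function $t\mapsto f(y,tz)$ strictly decreases on $[0,1]$. Hence $z=0$ is the unique maximum of $f$ on each fiber, and by hypothesis it is the only stationary point there. This gives (L1).

Since $\partial_zf(y,0)=0$ for all $y$, the Hessian of $f$ at $(y,0)$ is block diagonal, with blocks $g''(y)$ and $\partial_z^2f\prec0$. This gives (L2). We have $f(y,z)\le g(y)$ with equality only at $z=0$, which gives (L3). Finally, the maps $(y,z)\mapsto(y,tz)$ form a deformation retraction of $\{f>c\}$ onto $\{g>c\}\times\{0\}$. ∎

The hypotheses hold in particular if $\partial_z^2f\prec0$ everywhere and the smooth map $\zeta$ gives the maximum on each fiber.

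## 3 Gibbs distribution

Let $(V,E)$ be a finite hypergraph with $E\neq\emptyset$ and $|a|\ge2$ for all $a\in E$. Variable $v$ lies in $n_v$ hyperedges and has a finite domain $X_v$, with $d_v=|X_v|-1\ge1$. Real-valued potentials $\theta_v,\theta_a$ define the distribution
$$p(x)=\frac1Z\exp\Big[\sum_v\theta_v(x_v)+\sum_a\theta_a(x_a)\Big].$$
Functions $\lambda_{av}\colon X_v\to\mathbb R$, one for each pair $v\in a$, define a *reparameterization*
$$\theta'_v=\theta_v-\sum_{a\ni v}\lambda_{av},\qquad \theta'_a=\theta_a+\sum_{v\in a}\lambda_{av}, \tag{3}$$
which leaves $p$ unchanged. Additive constants in $\lambda_{av}$ will be irrelevant. We therefore take $\lambda_{av}$ in the space $U_v$ of functions on $X_v$ with zero sum.

Let $Q_v$ be the set of positive distributions on $X_v$. Its direction space is also $U_v$. We put $U_a=\prod_{v\in a}U_v$, $Q_a=\prod_{v\in a}Q_v$ and $Q=\prod_{v\in V}Q_v$. For $q\in Q$, the symbol $q_a$ denotes the tuple $(q_v)_{v\in a}$.

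### 3.1 Local distributions

Each hyperedge has a log-partition function and a distribution,
$$F^a=\bigoplus_{x_a}\theta'_a(x_a),\qquad p^a=e^{\theta'_a-F^a}.$$
They depend only on $\lambda_a=(\lambda_{av})_{v\in a}\in U_a$. The marginal $m_{av}$ of $p^a$ on variable $v$ satisfies
$$\log m_{av}=\lambda_{av}+u_{av}-F^a,\qquad u_{av}(x_v)=\bigoplus_{x_{a\setminus v}}\Big[\theta_a(x_a)+\sum_{v'\in a\setminus v}\lambda_{av'}(x_{v'})\Big]. \tag{4}$$
Note that $\operatorname{osc}u_{av}\le\operatorname{osc}\theta_a$ for all $\lambda$.

We apply §2.1 to the indicator functions of the states of the variables in $a$. It shows that $\lambda_a\mapsto m_a=(m_{av})_{v\in a}$ is a diffeomorphism of $U_a$ onto $Q_a$. Define two positive definite operators on $U_a$, both depending on $\lambda_a$, by
$$\langle f,C_af\rangle=\operatorname{Var}_{p^a}\Big(\sum_{v\in a}f_v\Big),\qquad\langle f,D_af\rangle=\sum_{v\in a}\operatorname{Var}_{p^a}(f_v).$$
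Since $(D_af)_v=m_{av}\,(f_v-\langle f_v,m_{av}\rangle)$, we have
$$\frac{\mathrm dm_a}{\mathrm d\lambda_a}=C_a,\qquad (D_a^{-1}r)_v\simeq\frac{r_v}{m_{av}}\quad\text{for } r\in U_a. \tag{5}$$

### 3.2 Threshold of a hyperedge

Both $C_a$ and $D_a$ degenerate as $\lambda_a$ goes to infinity, but their ratio stays bounded. We define the *threshold* of $a$ as
$$\kappa_a^*=\sup_{\lambda_a}\ \max_{f\ne0}\frac{\langle f,D_af\rangle}{\langle f,C_af\rangle}. \tag{6}$$
It depends only on $\theta_a$ and is invariant to reparameterizations. In the pairwise case it is given by the contraction coefficient of (Birkhoff, 1957; Hopf, 1963), whose bound we rederive in the proof below.

**Lemma 2.** *We have $1\le\kappa_a^*\le\exp(\operatorname{osc}\theta_a)$. If $|a|=2$, then*
$$\kappa_a^*=\frac{1+e^{\Delta/2}}2,\qquad\Delta=\max_{x,x',y,y'}\big[\theta_a(x,y)+\theta_a(x',y')-\theta_a(x,y')-\theta_a(x',y)\big].$$

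*Proof.* An $f$ with a single non-zero component shows that $\kappa^*_a\ge1$.

Let $\omega=\operatorname{osc}\theta_a$, and let $\pi$ be the product distribution proportional to $\exp\sum_v\lambda_{av}$. Then $c\pi\le p^a\le ce^\omega\pi$ for some $c>0$. A variance is the minimum mean square deviation from a constant, so
$$\operatorname{Var}_{p^a}\sum_vf_v\ \ge\ c\operatorname{Var}_\pi\sum_vf_v\ =\ c\sum_v\operatorname{Var}_\pi f_v\ \ge\ e^{-\omega}\sum_v\operatorname{Var}_{p^a}f_v.$$

Now let $|a|=2$. If $\Delta=0$, the two variables are independent under $p^a$ and $\kappa^*_a=1$. Let $\Delta>0$, and let $\rho$ be the largest correlation under $p^a$ between a function of the first variable and a function of the second. The maximum over $f$ in (6) equals $1/(1-\rho)$. It remains to show that $\sup_{\lambda_a}\rho=\tanh(\Delta/4)$.

Put $k=e^\Delta$. Take two conditional distributions of one variable, given two states of the other. Their likelihood ratio has mean one and lies in some interval $[\ell,\ell k]$. Bounding the convex function $s\mapsto\max(s-1,0)$ by its chord on this interval, we see that their total variation distance is at most
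$$\frac{(1-\ell)(\ell k-1)}{\ell(k-1)}=\frac{k+1-\ell k-1/\ell}{k-1}\le\frac{\sqrt k-1}{\sqrt k+1}=\tanh\frac\Delta4.$$
Hence both conditional expectation operators contract oscillation by this factor. Their composition has the eigenvalue $\rho^2$ with a non-constant eigenfunction, so $\rho\le\tanh(\Delta/4)$.

Conversely, take states $x,x',y,y'$ that attain $\Delta$. Choose $\lambda_a$ so that, up to a constant, $\theta'_a$ equals $\Delta/4$ at $(x,y),(x',y')$ and $-\Delta/4$ at $(x,y'),(x',y)$. Let the weights of all other states tend to zero. In the limit, the indicators of $x$ and $y$ have correlation $\tanh(\Delta/4)$. ∎

## 4 Belief propagation

In §4.1 and §4.2 we recall BP and the Bethe variational problem. In §4.3 we define the functions $\tilde F_\kappa$, and in §4.4 we prove the main result and the sharpness of its hypothesis. In §4.5 we give a lower bound for all local primal functions, and in §4.6 an application.

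### 4.1 Fixed points

We read $\lambda_{av}$ as the logarithm of the message from $v$ to $a$. Then $u_{av}$ is the logarithm of the message from $a$ to $v$. A *BP fixed point* is a vector $\lambda$ such that
$$\lambda_{av}\simeq\theta_v+\sum_{a'\ni v,\ a'\ne a}u_{a'v}\qquad\text{for all } v\in a.$$
Let $b_v\propto\exp(\theta_v+\sum_{a\ni v}u_{av})$ be the belief of variable $v$. By (4), $\lambda$ is a fixed point if and only if
$$m_{av}=b_v\qquad\text{for all } v\in a. \tag{7}$$

### 4.2 Dual interpretation

Let $\mu=(\mu_v,\mu_a)$ range over collections of positive distributions such that each $\mu_a$ has the marginals $\mu_v$, $v\in a$. The negative Bethe free energy is
$$B(\mu)=\sum_a\big[\langle\theta_a,\mu_a\rangle+H(\mu_a)\big]+\sum_v\big[\langle\theta_v,\mu_v\rangle+(1-n_v)H(\mu_v)\big],$$
and $\log Z_B=\sup B$ is the Bethe log-partition function. Maximizing over the $\mu_a$ with $\mu_v=q_v$ fixed gives a function on $Q$,
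$$\bar B(q)=\sum_aS^a(q_a)+\sum_v\big[\langle\theta_v,q_v\rangle+(1-n_v)H(q_v)\big],$$
where $S^a$ is the function (1) of hyperedge $a$. It is defined only implicitly, and we use it only in proofs.

The next theorem collects essentially known facts (Yedidia et al., 2005; Khoo et al., 2025) in the form we need.

**Theorem 1.** *The functions $B$ and $\bar B$ have the same landscape and attain their suprema. Their stationary points correspond one-to-one to BP fixed points, through $\mu_a=p^a$ and $\mu_v=q_v=b_v$.*

*Proof.* Write $\mu_a=\prod_{v\in a}q_v+z_a$, where $z_a$ has zero marginals. For fixed $q$, the admissible $z$ form an open convex set on which $B$ has a negative definite Hessian. By §2.1, the maximum is at $\mu_a=p^a$, where $\lambda_a$ is determined by $m_a=q_a$. Thus Lemma 1 applies.

With this $\lambda$, equations (1) and (4) give
$$\frac{\partial\bar B}{\partial q_v}\simeq\theta_v-\sum_{a\ni v}\lambda_{av}+(n_v-1)\log q_v\simeq\theta_v+\sum_{a\ni v}u_{av}-\log q_v. \tag{8}$$
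So $q$ is stationary if and only if $q_v=b_v$ for all $v$. By (7), this is the claimed correspondence.

The oscillations of the $u_{av}$ are bounded. By (8), the derivative of $\bar B$ in the direction $\bar q-q$, where $\bar q$ is the uniform point, is therefore at least $-\sum_v\langle\log q_v,\bar q_v\rangle-\text{const}$. This is positive outside a compact subset of $Q$. Moving towards $\bar q$ increases $\bar B$ until this subset is reached, so the supremum is attained. ∎

### 4.3 A family of primal functions

Choose real weights $\kappa=(\kappa_a)_{a\in E}$ such that all the numbers
$$T_v=1+\sum_{a\ni v}(\kappa_a-1)$$
are non-zero. With $\theta'$ given by (3), we define
$$\boxed{\ \tilde F_\kappa(\lambda)=\sum_vT_v\bigoplus_{x_v}\frac{g_v(x_v)}{T_v}+\sum_a(1-|a|\kappa_a)\bigoplus_{x_a}\theta'_a(x_a)\ } \tag{9}$$
where
$$g_v=\theta'_v+\sum_{a\ni v}\kappa_a\bigoplus_{x_{a\setminus v}}\theta'_a=\theta_v+\sum_{a\ni v}\big[(\kappa_a-1)\lambda_{av}+\kappa_au_{av}\big]. \tag{10}$$
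The function $\tilde F_\kappa$ is analytic and depends only on the reparameterized potentials $\theta'$. It does not change if constants are added to the $\lambda_{av}$. Evaluating it costs about as much as one round of BP.

Two members of the family are known. For $\kappa=1$ we get the cavity functional $\sum_v\bigoplus_{x_v}[\theta_v+\sum_au_{av}]-\sum_a(|a|-1)F^a$, used for instance by (Koehler, 2019).

For $\kappa=0$ we get Werner's function. He works with potentials $\theta^\alpha_v=\theta_v-\sum_a\alpha_{av}$ and $\theta^\alpha_a=\theta_a+\sum_v\alpha_{av}$. The substitution $\lambda_{av}=\theta_v-\sum_{a'\ni v,\,a'\ne a}\alpha_{a'v}$ gives $\theta'_v=(1-n_v)\theta_v^\alpha$ and $\theta'_a=\theta_a^\alpha+\sum_{v\in a}\theta_v^\alpha$, so that
$$\tilde F_0=\sum_v(1-n_v)\bigoplus_{x_v}\theta^\alpha_v+\sum_a\bigoplus_{x_a}\Big[\theta^\alpha_a+\sum_{v\in a}\theta^\alpha_v\Big]=\tilde F.$$
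The substitution is invertible if no $n_v$ equals one. Werner's theorem tacitly needs this condition, since for a single edge $\tilde F$ does not depend on $\alpha$. Our main result does not need it.

To analyze (9), we introduce an augmented Lagrangian. It is the following function of $\lambda$ and $q\in Q$:
$$L(\lambda,q)=\sum_a\Big[F^a-\sum_{v\in a}\langle\lambda_{av},q_v\rangle-\kappa_a\sum_{v\in a}\mathrm{KL}(q_v\|m_{av})\Big]+\sum_v\big[\langle\theta_v,q_v\rangle+(1-n_v)H(q_v)\big].$$
We also define distributions $\hat q_v$ and operators $M_a$, both depending on $\lambda$:
$$\hat q_v\propto e^{g_v/T_v},\qquad M_a=C_a^{-1}-\kappa_aD_a^{-1}.$$
The next lemma shows that eliminating $q$ from $L$ gives $\tilde F_\kappa$, while eliminating $\lambda$ gives $\bar B$.

**Lemma 3.** *For all $\lambda$ and $q$,*
$$L(\lambda,q)=\tilde F_\kappa(\lambda)-\sum_vT_v\,\mathrm{KL}(q_v\|\hat q_v). \tag{11}$$
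*Use $m=(m_a)_{a\in E}$ as coordinates in place of $\lambda$, and put $r_a=m_a-q_a$. Then*
$$L\big|_{r=0}=\bar B(q),\qquad\frac{\partial L}{\partial m_a}=M_ar_a\quad\text{for all }(m,q). \tag{12}$$

*Proof.* By (4), $-\mathrm{KL}(q_v\|m_{av})=H(q_v)+\langle\lambda_{av}+u_{av},q_v\rangle-F^a$. Substituting this and using (10) gives
$$L=\sum_a(1-|a|\kappa_a)F^a+\sum_v\big[\langle g_v,q_v\rangle+T_vH(q_v)\big].$$
Now (11) follows from (2).

If $r=0$, the divergences vanish and $F^a-\langle\lambda_a,q_a\rangle=S^a(q_a)$ by (1). This is the first part of (12).

The gradient of $F^a-\langle\lambda_a,q_a\rangle$ with respect to $\lambda_a$ is $r_a$. By (5), its gradient with respect to $m_a$ is $C_a^{-1}r_a$. The gradient of $\mathrm{KL}(q_v\|m_{av})$ with respect to $m_{av}$ is
$$-\frac{q_v}{m_{av}}\simeq\frac{m_{av}-q_v}{m_{av}}\simeq(D_a^{-1}r_a)_v,$$
again by (5). Together these give the second part of (12). ∎

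### 4.4 Primal maximum principle

We can now state the main result.

**Theorem 2.** *Let $\kappa_a>\kappa_a^*$ for all $a\in E$. Then all $T_v\ge1$, and the following statements are equivalent:*

- *$\lambda$ is a BP fixed point.*
- *$\lambda$ is a stationary point of $\tilde F_\kappa$.*

*Moreover, $\tilde F_\kappa$ and $B$ have the same landscape, with each fixed point corresponding to its beliefs. In particular, the local maxima of $\tilde F_\kappa$ are exactly the fixed points whose beliefs locally minimize the Bethe free energy, and*
$$\log Z_B=\max_\lambda\tilde F_\kappa(\lambda). \tag{13}$$

*Proof.* We first eliminate $q$ from $L$. By Lemma 2 we have $\kappa_a>1$, so $T_v\ge1$. By (11), $L$ has a negative definite Hessian in $q$ and is maximal at $q=\hat q(\lambda)$. By Lemma 1, $L$ and $\tilde F_\kappa$ have the same landscape.

Next we eliminate $\lambda$, using the coordinates $m$, which range over the convex set $\prod_aQ_a$. By (6), we have $D_a\prec\kappa_aC_a$ everywhere. Inversion reverses the order of positive definite operators, so $M_a\prec0$ everywhere. By (12),
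$$\Big\langle\frac{\partial L}{\partial m},r\Big\rangle=\sum_a\langle M_ar_a,r_a\rangle<0\qquad\text{for } r\ne0.$$
At $r=0$, the Hessian of $L$ in $m$ is block diagonal with blocks $M_a\prec0$. By Lemma 1 with $\zeta(q)=(q_a)_{a\in E}$, the functions $L$ and $\bar B$ have the same landscape.

By Theorem 1 and the second elimination, the stationary points of $L$ are the pairs formed by a BP fixed point and its variable beliefs. By the first elimination, their $\lambda$-components are exactly the stationary points of $\tilde F_\kappa$. Theorem 1 also shows that $\bar B$ and $B$ have the same landscape and attain their suprema. This proves the remaining claims. ∎

By Lemma 2, any $\kappa_a>\exp(\operatorname{osc}\theta_a)$ is admissible. The size of the hypergraph, the degrees, the domain sizes and the unary potentials do not enter this condition.

By (13), *arbitrary* messages, converged or not, certify the bound $\tilde F_\kappa(\lambda)\le\log Z_B$. For binary models with log-supermodular factors we have $Z_B\le Z$ (Ruozzi, 2012), so they also certify a lower bound on $\log Z$.

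Next we describe the whole family. The following theorem shows how the saddle directions disappear as the weights grow.

**Theorem 3.** *Let $\kappa$ be any weights with all $T_v\ne0$.*

*(a) Every BP fixed point $\lambda$, with beliefs $\mu$, is a stationary point of $\tilde F_\kappa$ with value $B(\mu)$. At this point,*
$$N_+(\tilde F_\kappa'')=N_+(B'')+\sum_aN_+(M_a)-\sum_{v:\,T_v<0}d_v,\qquad N_0(\tilde F_\kappa'')=N_0(B'')+\sum_aN_0(M_a). \tag{14}$$
*If all $M_a$ are non-singular everywhere, then $\tilde F_\kappa$ has no other stationary points.*

*(b) Let all $T_v>0$, and let $\kappa_a<\kappa_a^*$ for at least one $a$. Then there are unary potentials $\theta_v$ and a BP fixed point at which $N_+(\tilde F''_\kappa)>N_+(B'')$. If the factor graph is acyclic, then also $\sup\tilde F_\kappa>\log Z_B$.*

*Proof.* (a) In the coordinates $(q,r)$, equation (12) shows that $L=\bar B(q)$ and $\partial_rL=0$ on the whole set $r=0$. By Theorem 1, a BP fixed point together with its variable beliefs is therefore a stationary point of $L$, with value $B(\mu)$. The Hessian of $L$ there is block diagonal, with blocks $\bar B''$ and $M_a$, $a\in E$.

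By (11), the stationary points of $L$ are the pairs $(\lambda,\hat q(\lambda))$ with $\lambda$ stationary for $\tilde F_\kappa$. In the coordinates $(\lambda,q-\hat q(\lambda))$, the Hessian at such a point is again block diagonal. Its blocks are $\tilde F_\kappa''$ and, for each $v$, a definite form of dimension $d_v$ with the sign of $-T_v$. Sylvester's law of inertia and Theorem 1 give (14).

If all $M_a$ are non-singular, (12) forces $r=0$ at every stationary point of $L$. Then $q$ is stationary for $\bar B$, and $\lambda$ is a BP fixed point.

(b) By (6), we can choose $\lambda_a$ so that $D_a-\kappa_aC_a$ has a positive eigenvalue. Simultaneous diagonalization of the forms $C_a$ and $D_a$ shows that $M_a$ has one too. Extend $m_a$ to a point $q\in Q$, and for every other hyperedge $a'$ choose $\lambda_{a'}$ so that $m_{a'}=q_{a'}$. Put
$$\theta_v=\sum_{a'\ni v}\lambda_{a'v}+(1-n_v)\log q_v,$$
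where the sum is over all hyperedges containing $v$. By (8), $\lambda$ is a BP fixed point, and (14) gives the first claim.

On an acyclic factor graph, every BP fixed point has the value $\log Z=\log Z_B$ (Wainwright & Jordan, 2008, §4.1). Our fixed point is not a local maximum of $\tilde F_\kappa$, which gives the second claim. ∎

For $\kappa=0$ and all $n_v\ge2$, we have $M_a\succ0$ and $T_v<0$. Part (a) then recovers Werner's stationarity theorem and gives the exact index of his saddles:
$$N_+(\tilde F'')=N_+(B'')+\sum_v(n_v-1)d_v.$$
This special case is close to the Legendre duality between two forms of the Bethe free energy discussed by (Watanabe, 2010). Theorem 2 removes all $\sum_v(n_v-1)d_v$ excess directions.

The construction also covers other counting numbers, as in fractional and tree-reweighted BP. Suppose the entropy in $B$ is $\sum_ac_aH(\mu_a)+\sum_vc_vH(\mu_v)$ with $c_a>0$. In $L$, take $F^a=c_a\bigoplus\theta'_a/c_a$ and $p^a\propto e^{\theta'_a/c_a}$, and replace $\kappa_a$ with $c_a\kappa_a$ and $1-n_v$ with $c_v$. This multiplies $M_a$ by $c_a$ and changes $T_v$ to $c_v+\sum_{a\ni v}c_a\kappa_a$. If all $T_v>0$ and each $\kappa_a$ exceeds the threshold of $\theta_a/c_a$, the same eliminations apply. Thus $\max_qL$, which (2) gives in closed form, has the same landscape as the modified $B$.

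### 4.5 Lower bound for local primal functions

The coefficients of $\tilde F$ depend only on the hypergraph, whereas those of $\tilde F_\kappa$ grow with the interactions. We now show that such growth is unavoidable, even outside the family (9).

Consider a cycle with spins $x_i=\pm1$, $i\in\mathbb Z_n$, and a coupling $J>0$. Write the reparameterized potentials as
$$\theta'_{i,i+1}=Jx_ix_{i+1}+s_i(x_i+x_{i+1})+w_i(x_i-x_{i+1}),\qquad\theta_i'=h_ix_i.$$
The vector $z=(s,w,h)\in\mathbb R^{3n}$ is a reparameterization of the Ising model with the external fields
$$\eta_i(z)=h_i+s_i+s_{i-1}+w_i-w_{i-1}.$$
The point $z=0$ is a BP fixed point of the model without fields. It is a non-degenerate maximum of $B$, as the proof below confirms. By Lemma 2, every edge has the threshold $\kappa^*=(1+e^{2J})/2$.

Call a $C^2$ function $\Psi(z)$, defined near $0$, a *primal function of range $R$* if it has two properties:

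- At every BP fixed point $z$ near $0$, whatever its fields, $\Psi$ equals the Bethe value and is stationary on the corresponding level set of $\eta$.
- The Hessian $P=\Psi''(0)$ has zero entries between coordinates whose indices are at cyclic distance greater than $R$.

Let $\|P\|$ denote the largest absolute row sum of $P$.

**Theorem 4.** *Let $R\ge1$ and $n\ge2R+2$. If a primal function of range $R$ has a local maximum at $z=0$ on the space $\{\eta=0\}$, then*
$$\|P\|\ge\frac{\kappa^*}{2(R+1)^2}.$$

*Proof.* In the first part we determine $P$ along the manifold of fixed points. Put $t=\tanh J$ and $\varepsilon=2(1-t)=2/\kappa^*$.

By Theorem 1 and (8), the fixed points for all fields are smoothly parameterized by their magnetizations $y\in(-1,1)^n$. At the point $z(y)$ we have $h_i=-\operatorname{artanh}y_i$, and $(s_i,w_i)$ is such that edge $\{i,i+1\}$ has the means $y_i,y_{i+1}$. To first order,
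$$y_i+y_{i+1}=2(1+t)s_i,\qquad y_i-y_{i+1}=\varepsilon w_i.$$
Let $\mathbf s_i,\mathbf w_i,\mathbf h_i$ be the coordinate vectors. The tangent vectors $\tau_i=\partial z/\partial y_i$ at $y=0$ are
$$\tau_i=\frac{\delta_i}\varepsilon+\sigma_i,\qquad\delta_i=\mathbf w_i-\mathbf w_{i-1},\qquad\sigma_i=\frac{\mathbf s_i+\mathbf s_{i-1}}{2(1+t)}-\mathbf h_i.$$
The matrix $[\eta_i(\tau_j)]$ has diagonal entries $(1+t^2)/(1-t^2)$, entries $-t/(1-t^2)$ for neighbors $i,j$, and zeros elsewhere. It is strictly diagonally dominant, hence positive definite.

Let $\bar B_0(y)$ be the function $\bar B$ of the model without fields. The Bethe value at $z(y)$ is $\bar B_0(y)+\sum_iy_i\eta_i(z(y))$, and stationarity means $\nabla\bar B_0(y)=-\eta(z(y))$. So the matrix above is $-\bar B_0''(0)$, and the differential of the Bethe value along $z(y)$ is $\sum_iy_i\,\mathrm d\eta_i$.

By the first property, $\mathrm d\Psi=\sum_i\nu_i\eta_i$ at $z(y)$ for some numbers $\nu_i$, and $\Psi(z(y))$ is the Bethe value. The Jacobian of $y\mapsto\eta(z(y))$ is invertible near $0$, so $\nu=y$ there. Differentiating at $y=0$ gives
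$$P(\tau_i,\cdot)=\eta_i(\cdot). \tag{15}$$

In the second part we evaluate $P$ on the vector $\mathbf w=\sum_i\mathbf w_i$, which satisfies $\eta(\mathbf w)=0$. Since $\delta_i=\varepsilon(\tau_i-\sigma_i)$, two applications of (15) give
$$P(\delta_i,\delta_j)=\varepsilon\,\eta_i(\delta_j)-\varepsilon^2\eta_j(\sigma_i)+\varepsilon^2P(\sigma_i,\sigma_j). \tag{16}$$
Let $\varphi(k)=-|k|^2/2$, where $|k|$ is the cyclic distance from $0$. Multiply (16) by $\varphi(i-j)$ and sum over $i,j$.

On the left, $P(\mathbf w_k,\mathbf w_l)$ receives the coefficient
$$2\varphi(k-l)-\varphi(k-l+1)-\varphi(k-l-1).$$
This equals $1$ whenever $|k-l|\le R$, because $R+1\le n/2$. By the second property, the left side is thus $P(\mathbf w,\mathbf w)$.

On the right, the terms with $i=j$ have zero weight. For neighbors $i,j$ we have $\eta_i(\delta_j)=-1$ and $\eta_j(\sigma_i)=1/(2(1+t))$, and both vanish at larger distances. Therefore
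$$P(\mathbf w,\mathbf w)=\varepsilon n+\frac{\varepsilon^2n}{2(1+t)}+\varepsilon^2\sum_{i,j}\varphi(i-j)P(\sigma_i,\sigma_j).$$
In the last sum, only pairs with $|i-j|\le R+1$ contribute. The vectors $\sigma_i$ involve $2n$ coordinates, and in each coordinate their absolute values sum to at most $1$. Hence $\sum_{i,j}|P(\sigma_i,\sigma_j)|\le2n\|P\|$, and
$$P(\mathbf w,\mathbf w)\ge\varepsilon n\big[1-\varepsilon(R+1)^2\|P\|\big].$$
At a local maximum the left side is non-positive, which proves the claim. ∎

The first and second derivatives of log-sum-exp are globally bounded. Consider any primal function of range $R$ built from the potentials $\theta'$ by a fixed formula of linear combinations and log-sum-exp operations, possibly nested, with coefficients independent of $J$. Its $\|P\|$ is bounded uniformly in $J$. By Theorem 4, it violates the maximum principle on cycles of length $n\geq 2R+2$ once $J$ is large. So no choice of fixed counting numbers or of bounded regions can remove Werner's saddles.

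In the other direction, $\tilde F_\kappa$ with $\kappa_a=2\kappa^*$ is a primal function of range $1$. Its outer coefficients in (9) are $O(\kappa^*)$, and its inner coefficients $1/T_v$ and $\kappa_a/T_v$ are at most $1$. Thus $\|P\|=O(\kappa^*)$, which matches Theorem 4 up to an absolute constant.

### 4.6 Monotone message passing

Convergent methods for the Bethe problem are known (Yuille, 2002; Khoo et al., 2025). As an application of Theorem 2, we derive one from the primal function alone. It is parallel, stores only messages, and needs no inner loop or line search.

Put $e_a=|a|\kappa_a-1$ and define distributions $\tilde m_{av}$ by
$$e_a\tilde m_{av}(x_v)=(\kappa_a-1)\hat q_v(x_v)+\kappa_a\sum_{v'\in a\setminus v}\sum_{x_{v'}}\hat q_{v'}(x_{v'})\,p^a(x_v|x_{v'}).$$
The update is a step of generalized iterative scaling (Darroch & Ratcliff, 1972), applied to all pairs $v\in a$ at once and understood up to additive constants:
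$$\lambda_{av}\leftarrow\lambda_{av}+\xi_{av},\qquad\xi_{av}=\frac1{|a|}\log\frac{\tilde m_{av}}{m_{av}}. \tag{17}$$

**Corollary.** *Let $\kappa_a>\kappa_a^*$ for all $a$. From any initial point, iteration (17) never decreases $\tilde F_\kappa$ and converges to a BP fixed point.*

*Proof.* The functions $u_{av}(x_v)$ are convex in $\lambda$, so by (10) the first sum in (9) is convex. Its gradient with respect to $\lambda_{av}$ is $e_a\tilde m_{av}$. Hence the gradient of $\tilde F_\kappa$ is $e_a(\tilde m_{av}-m_{av})$. By the inequality of arithmetic and geometric means,
$$F^a(\lambda+\xi)-F^a(\lambda)=\log\mathbb E_{p^a}\prod_{v\in a}\Big(\frac{\tilde m_{av}}{m_{av}}\Big)^{1/|a|}\le0.$$
Bounding the convex sum by its tangent, we obtain
$$\tilde F_\kappa(\lambda+\xi)-\tilde F_\kappa(\lambda)\ge\sum_a\frac{e_a}{|a|}\sum_{v\in a}\mathrm{KL}(\tilde m_{av}\|m_{av}). \tag{18}$$

Next we show that the iterates are bounded. Let $\beta$ be the smallest entry of $m$, and let $c$ denote positive constants that depend only on the model and on $\kappa$. By (4) and (10),
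$$T_v\log\hat q_v\simeq\log b_v+\sum_{a\ni v}(\kappa_a-1)\log m_{av}.$$
A weighted geometric mean of distributions has total mass at most one, and $b_v\ge c$. Therefore $\hat q_v$ and $\tilde m_{av}$ are at least $c\beta^{1-1/T_v}$.

By (4), the new $m_{av}$ is proportional to $m_{av}^{1-1/|a|}\tilde m_{av}^{1/|a|}$ times the exponential of the change in $u_{av}$. This change has bounded oscillation. So the new smallest entry is at least $c\beta^{1-\gamma}$, where $\gamma$ is the minimum of $1/(|a|T_v)$ over all pairs $v\in a$. By induction, $\beta$ never falls below the smaller of its initial value and $c^{1/\gamma}$. Thus $\lambda$ stays in a compact set.

On this set, the step length and the gradient norm are both $O(\|\tilde m-m\|)$. By (18) and Pinsker's inequality, the increase of $\tilde F_\kappa$ is at least $c\|\tilde m-m\|^2$. We now use (Absil et al., 2005, Theorem 3.2): a bounded sequence converges if each step increases an analytic function by at least a fixed positive multiple of the gradient norm times the step length, and if steps with no increase are zero. Both conditions hold here. The increases tend to zero, so the limit is stationary. By Theorem 2, it is a BP fixed point. ∎

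## 5 Conclusion

The primal view described BP fixed points as saddles of an unconstrained function. We have shown that a closed-form modification of this function turns the description into a maximum principle. The new function reproduces the stationary points, local and global optima, Morse indices and superlevel sets of the Bethe problem, the last up to homotopy. The required weights are determined factor by factor, and their order of magnitude is necessary for any local function of bounded range on Ising cycles.

The result does not make the global Bethe problem easy, because $\tilde F_\kappa$ inherits all its local optima. It also leaves two cases open: factors with zero entries, and region graphs whose inner regions overlap. In both, the ratio (6) can be unbounded, so our argument does not apply.
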